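# On the coverage of Bayesian credible bounds for restricted parameter space problems without a pivot

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower bounded parameter, Marchand and Strawderman (2006) bound the frequentist coverage of credible intervals by means of a pivot and a truncated right Haar prior. We determine how far the one-sided part of this theory extends when pivots and invariance are dropped. In the scale where the prior is flat, suppose that translating a one-sided testing problem to the right never makes it easier. Then upper credible bounds have at least nominal coverage, and they satisfy a stronger inequality which is an identity for location models. Conversely, for models with positive densities, this inequality survives the addition of every independent location observation only if the condition holds. Two cases are made explicit: (i) the condition holds for the age of a time-homogeneous Markov process; and (ii) under monotone likelihood ratio, it says that the score decreases in convex order, which is a finite-sample form of the Welch–Peers criterion. Finally, for the ratio of variance components in unbalanced designs, we obtain $100(1-\alpha)\%$ credible intervals with coverage at least $1-\frac{3\alpha}{2}$.

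## 1. Introduction

For a normal observable $X\sim N(\theta,1)$ with $\theta\ge a$, let $u(X)$ be the $100(1-\alpha)\%$ upper credible bound for the prior $1_{[a,\infty)}(\theta)$. The posterior probability of $[\theta,\infty)$ is $\Phi(x-\theta)/\Phi(x-a)$, and consequently

$$P_\theta(u(X)<\theta)=\alpha\,P_a(u(X)<\theta).\tag{1}$$

Such agreement between posterior and sampling probabilities is the basis of the coverage bound $\frac{1-\alpha}{1+\alpha}$ of Roe and Woodroofe [15] for the highest posterior density (HPD) interval. Marchand and Strawderman [9] traced that bound to a pivot and a right Haar prior (see also [5]). They later reached arbitrary pivotal distributions through the choice of a spending function [10]. For log-concave pivots, the bound $1-\frac{3\alpha}{2}$ was obtained by Marchand, Strawderman, Bosa and Lmoudden [11] and by Ghashim, Marchand and Strawderman [4]. All of this work needs a pivot whose posterior and sampling distributions agree. For instance, the analysis of variance treated by Zhang and Woodroofe [19] leaves the framework as soon as the group sizes differ.

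Our aim is to characterize the models and priors for which

$$P_\theta(u(X)<\theta)\le\alpha\,P_a(u(X)<\theta)\quad\text{for all }\theta>a,\tag{2}$$

in a way that persists when independent experiments are combined. Inequality (2) gives coverage at least $1-\alpha$. It is also the stronger requirement behind the $\mathrm{CL}_s$ limits of particle physics [14]: the probability of excluding a true value is at most $\alpha$ times the probability of excluding that value when there is no signal.

Outside invariant models, the general results known to us are of a different kind. Lindley [8] showed that, for a scalar observable, fiducial and posterior distributions coincide only in transformed location models, and Fraser [3] examined the discrepancies which arise otherwise. Welch and Peers [18] gave an asymptotic criterion: to first order, upper bounds are conservative where $\sqrt{I(\theta)}/\pi(\theta)$ decreases, $I$ being the Fisher information. Fixed point arguments produce coverage-inducing priors for a given level [2, 12]. Conservative priors are also familiar for a single binomial or Poisson count [13, 16].

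We show that the property which replaces invariance is an ordering of the model against its own translates, in the spirit of Blackwell [1] and Lehmann [7]. Section 2 contains the characterization (Theorem 1), its expression through the score (Theorem 2), and two-sided intervals (Corollary 2). Examples follow in Section 3. Unbalanced variance components are treated in Section 4.

## 2. Models with decreasing information

Let $T\subset\Re$ be an interval unbounded above. A *model* is a family of densities $p_t(x)$, $t\in T$, with respect to a $\sigma$-finite measure $\nu$ on an arbitrary sample space. We assume that $p_t(x)$ is jointly measurable and that $t\mapsto p_t$ is continuous in $L^1(\nu)$. We begin with flat priors; other priors are handled by reparametrization in Definition 2. For $a\in T$, $s\ge a$ and $\alpha\in(0,1)$, set

$$Q_a(s|x)=\frac{\int_s^\infty p_t(x)\,dt}{\int_a^\infty p_t(x)\,dt},\qquad u_{a,\alpha}(x)=\sup\{s\ge a:Q_a(s|x)\ge\alpha\}.$$

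If the denominator is $0$ or $\infty$, we put $Q_a=1$, so that $u_{a,\alpha}=\infty$. Up to a null set,

$$\{u_{a,\alpha}<s\}=\Big\{\alpha\int_a^s p_t\,dt>(1-\alpha)\int_s^\infty p_t\,dt\Big\}.\tag{3}$$

**Definition 1.** A *one-sided problem* consists of points $t_1<\dots<t_k$ in $T$, an index $1\le j<k$, and weights $c_i\ge0$. Its risk after translation by $h\ge0$ is

$$r(h)=\int\min\Big\{\sum_{i\le j}c_i\,p_{t_i+h},\ \sum_{i>j}c_i\,p_{t_i+h}\Big\}\,d\nu.$$

The model has *decreasing information* if $r$ is nondecreasing for every one-sided problem.

Here $r(h)$ is the Bayes risk for testing the first $j$ translated points against the others. Since translates of one-sided problems are one-sided problems, it suffices to check that $r(h)\ge r(0)$.

A *companion* of $X$ is an observable $Y$, independent of $X$, whose model has the same parameter. A *location companion* has Lebesgue density $g(t-y)$, $y\in\Re$, for some density $g$. In its own model, every $r$ is constant.

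Our first lemma, which holds in any model, identifies the gap in (2) as the derivative of a Bayes risk.

**Lemma 1.** *Fix $a<s$ in $T$ and $\alpha\in(0,1)$. For $h\ge0$, let $A_h=\{u_{a+h,\alpha}<s+h\}$, and*

$$B(h)=\int\min\Big\{\alpha\int_{a+h}^{s+h}p_t\,dt,\ (1-\alpha)\int_{s+h}^\infty p_t\,dt\Big\}\,d\nu,$$

$$\Delta(h)=\alpha P_{a+h}(A_h)-P_{s+h}(A_h).$$

*Then $B$ is Lipschitz, and $B'(h)=\Delta(h)$ at every $h>0$ where $B$ is differentiable. Moreover, $B$ is nondecreasing if and only if $\Delta(h)\ge0$ for all $h\ge0$.*

*Proof.* For a measurable set $A$, let

$$b_A(h)=\alpha\int_{a+h}^{s+h}P_t(A^c)\,dt+(1-\alpha)\int_{s+h}^\infty P_t(A)\,dt.$$

By (3), $B(h)=\min_A b_A(h)=b_{A_h}(h)\le\alpha(s-a)$. If $b_A$ is finite at one point, it is finite and continuously differentiable everywhere, with

$$b_A'(h)=\alpha P_{a+h}(A)-P_{s+h}(A)\in[-1,1].\tag{4}$$

Hence $B$ is Lipschitz. The function $b_{A_h}-B$ is nonnegative and vanishes at $h$, which gives $B'(h)=\Delta(h)$ at points of differentiability. In particular, $\Delta\ge0$ implies that $B$ is nondecreasing.

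Conversely, if $B$ is nondecreasing, then for $h'>h$,

$$b_{A_h}(h')\ge B(h')\ge B(h)=b_{A_h}(h),$$

and (4) yields $\Delta(h)\ge0$. □

**Lemma 2.** *If $X$ and a companion $Y$ both have decreasing information, so does $(X,Y)$.*

*Proof.* Let $q_t$ be the densities of $Y$, and let $r(h,h')$ be the risk formed with $p_{t_i+h}(x)\,q_{t_i+h'}(y)$. For fixed $y$, the integral over $x$ is the risk of a one-sided problem for $X$ with weights $c_i\,q_{t_i+h'}(y)$. Thus $r(h,h')$ is nondecreasing in $h$, and likewise in $h'$. So $r(h,h)$ is nondecreasing. □

The converse results rely on location companions with nearly discrete errors.

**Lemma 3.** *Take finitely many points $z_i\in\Re$ and weights $w_i>0$ with sum $W$. Let $B_\epsilon$ be the function $B$ of Lemma 1 for $(X,Y)$, where $Y$ is the location companion given by $g_\epsilon=(W\epsilon)^{-1}\sum_i w_i1_{(z_i,z_i+\epsilon)}$. As $\epsilon\downarrow0$, $WB_\epsilon(h)$ converges to $B^*(h)=\int_\Re M_h(y)\,dy$, where*

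$$M_h(y)=\int\min\Big\{\alpha\sum_{i:\,a\le y+z_i<s}w_i\,p_{y+z_i+h},\ (1-\alpha)\sum_{i:\,y+z_i\ge s}w_i\,p_{y+z_i+h}\Big\}\,d\nu.\tag{5}$$

*Proof.* Translating both $t$ and $y$ by $h$, we have

$$B_\epsilon(h)=\iint\min\Big\{\alpha\int_a^s g_\epsilon(t-y)p_{t+h}\,dt,\ (1-\alpha)\int_s^\infty g_\epsilon(t-y)p_{t+h}\,dt\Big\}\,d\nu\,dy.$$

For each $y$, the two arguments of the minimum, multiplied by $W$, converge in $L^1(\nu)$ to those in (5). For $\epsilon\le1$, the $\nu$-integral is at most $1$ and vanishes outside a fixed bounded set of $y$'s. Dominated convergence gives the result. □

We can now state the main result.

**Theorem 1.** *Consider the coverage inequality*

$$P_s(u_{a,\alpha}<s)\le\alpha\,P_a(u_{a,\alpha}<s)\quad\text{for all }a<s\text{ in }T\text{ and all }\alpha\in(0,1),\tag{6}$$

*and the following statements:*

(i) *the model for $X$ has decreasing information;*

(ii) *(6) holds for the credible bounds based on $X$, and for those based on $(X,Y)$ whenever $Y$ is a companion with decreasing information;*

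(iii) *(6) holds for the credible bounds based on $(X,Y)$ whenever $Y$ is a location companion.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If the densities $p_t$ are positive, the three statements are equivalent.*

*Proof.* **(i) $\Rightarrow$ (ii).** By Lemma 2, it is enough to treat $X$ alone. In the definition of $B(h)$, replace the upper limit $\infty$ by $b+h$, with $b>s$. Left Riemann sums for the two integrals over $t$ converge in $L^1(\nu)$. The resulting function of $h$ is therefore a limit of risks of one-sided problems, and is nondecreasing. Letting $b\to\infty$ shows that $B$ is nondecreasing. By Lemma 1, $\Delta(0)\ge0$, which is (6).

**(ii) $\Rightarrow$ (iii).** Location companions have decreasing information.

**(iii) $\Rightarrow$ (i).** By Lemmas 1 and 3, every $B^*$ is nondecreasing. We choose the companion so as to isolate a prescribed one-sided problem, whose weights may be assumed positive. Fix $0<\eta<t_{j+1}-t_j$, and take

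$$a=t_1,\qquad s=t_{j+1},\qquad z_0=t_1-\eta,\qquad z_i=t_i\quad(1\le i\le k).$$

Call the indices $0,j+1,\dots,k$ *heavy*. With $c_0=1$, put $w_i=c_i/(1-\alpha)$ for heavy $i$, and $w_i=c_i/\alpha$ for $1\le i\le j$.

If $0\le y<\eta$, the two sums in (5) run over $1\le i\le j$ and over $i>j$. Hence $M_h(y)=r(h+y)$ for every $\alpha$.

For any other $y$, the first sum is either empty or contains a heavy index. Indeed, if $y\ge\eta$, the smallest point $y+z_0$ is at least $a$, so a nonempty first sum contains the index $0$. If $y<0$, then $y+z_{j+1}<s$, so a first sum containing some $i\le j$ also contains $j+1$.

Now let $\alpha\uparrow1$. An empty first sum gives $M_h(y)=0$. If the first sum contains a heavy index, the first argument of the minimum tends to $\infty$ at every $x$, by positivity. The second argument converges, and is dominated by $\sum_{y+z_i\ge s}c_ip_{y+z_i+h}$ for $\alpha\ge\frac12$. So $M_h(y)$ tends to the sum of the heavy $c_i$ with $y+z_i\ge s$. In both cases, the limit is free of $h$.

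The functions $M_h$ are uniformly bounded for $\alpha\ge\frac12$ and vanish outside a fixed bounded set. Therefore

$$B^*(h)\to C+\int_0^\eta r(h+y)\,dy,$$

with $C$ finite and free of $h$. The integral is thus nondecreasing in $h$. Dividing by $\eta$ and letting $\eta\downarrow0$ shows that the continuous function $r$ is nondecreasing. □

Thus the models with decreasing information form a class which contains the location models, is closed under independent combination, and satisfies (6). No further model with positive densities belongs to any such class. The case of equality gives a counterpart of Lindley's theorem on arbitrary sample spaces.

**Corollary 1.** *Let $T$ be open and the $p_t$ positive. Equality holds throughout (6) for every location companion if and only if, for all $v_1,\dots,v_n>0$, the distribution of $(p_{t+v_i}(X)/p_t(X))_{i\le n}$ under $P_t$ is free of $t$.*

*Proof.* The proofs of Lemma 2 and Theorem 1, with "constant" in place of "nondecreasing", show that equality is equivalent to every $r$ being constant. Here openness lets us write each pair $(a,s)$ as a positive translate, so that $B'=\Delta$ applies.

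Each $r(h)$ is the expectation of a fixed function of the ratios $p_{t_i+h}/p_{t_1+h}$ under $P_{t_1+h}$, which proves sufficiency. For necessity, take $j=1$, so that

$$r(h)=E_{t_1+h}\min\Big\{c_1,\ \sum_{i>1}c_i\,\frac{p_{t_i+h}(X)}{p_{t_1+h}(X)}\Big\}.$$

As $c_1$ varies, these values determine the distribution of each nonnegative linear combination of the ratios. They therefore determine the joint Laplace transform. □

Under monotone likelihood ratio, Definition 1 reduces to a local condition, and nominal coverage alone is enough for the converse. Suppose that $t\mapsto p_t$ has a continuous derivative $\dot p_t$ in $L^1(\nu)$, and let $S_t=\dot p_t(X)/p_t(X)$ be the score. We say that $S_t$ *decreases in convex order* if $E_t(S_t-\lambda)^+$ is nonincreasing in $t$ for each $\lambda\in\Re$. Since $E_tS_t=0$, one may equally use $E_t(\lambda-S_t)^+$.

**Theorem 2.** *Let $T$ be open, and let $p_t$ be positive and continuously differentiable in $L^1(\nu)$. Consider the further statements:*

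(iv) *for every location companion $Y$, the bounds based on $(X,Y)$ satisfy $P_s(u_{a,\alpha}\ge s)\ge1-\alpha$ for all $a<s$ and all $\alpha$;*

(v) *the score of $X$ decreases in convex order.*

*Then:*

(a) (i) $\Rightarrow$ (iv) $\Rightarrow$ (v);

(b) *if $X$ is real with nondecreasing likelihood ratios $p_{t'}/p_t$, $t'>t$, then* (i)–(v) *are equivalent.*

*Proof.* **(a)** The first implication is in Theorem 1. Assume (iv), and fix $t\in T$, $d>0$, and $a\in T$ with $a<t$. Apply Lemma 3 with $s=t+d$, points $0$ and $d$, unit weights, and $\epsilon<t-a$.

Under $P_{a+h}$, the likelihood of $(X,Y)$ is almost surely positive near $a+h$ and zero on $[s+h,\infty)$. Hence $P_{a+h}(A_h)=1$, and (iv) gives $\Delta(h)\ge0$. By Lemmas 1 and 3, the function

$$B^*(h)=\int_{t+h}^{t+d+h}\ell(y)\,dy,\qquad \ell(y)=\int\min\{\alpha p_y,(1-\alpha)p_{y+d}\}\,d\nu,$$

is nondecreasing. So $\ell(t+d)\ge\ell(t)$. With $\kappa=\alpha/(1-\alpha)$, this says that $\int(\kappa p_t-p_{t+d})^+d\nu$ does not increase when $t$ is replaced by $t+d$.

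Given $t<t'$ and $\lambda\in\Re$, iterate this $N$ times, with $N$ large, $d=(t'-t)/N$ and $\kappa=1+\lambda d$. After division by $d$, we obtain

$$\int\Big(\lambda p_{t'}-\frac{p_{t'+d}-p_{t'}}{d}\Big)^+d\nu\le\int\Big(\lambda p_{t}-\frac{p_{t+d}-p_{t}}{d}\Big)^+d\nu.$$

Letting $N\to\infty$ gives (v).

**(b)** We prove (v) $\Rightarrow$ (i) by comparing power functions, following an idea of Lehmann [7]. For $v\in(0,1)$, the Neyman–Pearson lemma gives

$$J(t,v):=\sup\Big\{\int\phi\,\dot p_t\,d\nu:\ 0\le\phi\le1,\ \int\phi\,p_t\,d\nu=v\Big\}=\inf_\lambda\{\lambda v+E_t(S_t-\lambda)^+\}.$$

By (v), $J$ is nonincreasing in $t$. It is concave in $v$, with $0\le J\le\|\dot p_t\|_1$. Hence it is Lipschitz in $v$, uniformly on compact subsets of $T\times(0,1)$.

Call a test *monotone* if it equals $0$ below a cutoff and $1$ above it, with randomization allowed at the cutoff. Among tests with the same power at $t$, a monotone test has the largest power at each $t'>t$. The power function $\psi$ of a nontrivial monotone test therefore satisfies $0<\psi<1$ and $\psi'(t)=J(t,\psi(t))$.

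Fix a one-sided problem and $h>0$. After division by $p_{t_j+h}$, the first sum in $r(h)$ is nonincreasing in $x$ and the second is nondecreasing. So some monotone test, with power $\psi$, attains the risk:

$$r(h)=\sum_{i\le j}c_i\psi(t_i+h)+\sum_{i>j}c_i\{1-\psi(t_i+h)\}.$$

If this test is trivial, using it in the untranslated problem shows that $r(0)\le r(h)$. Otherwise, choose a monotone test whose power $\tilde\psi$ satisfies $\tilde\psi(t_j)=\psi(t_j+h)$, and put $D(t)=\tilde\psi(t)-\psi(t+h)$. On $[t_1,t_k]$, for some finite $L$,

$$D'(t)\ge J(t,\tilde\psi(t))-J(t,\psi(t+h))\ge-L|D(t)|.$$

As $D(t_j)=0$, Gronwall's inequality gives $D\le0$ on $[t_1,t_j]$ and $D\ge0$ on $[t_j,t_k]$. Hence

$$r(0)\le\sum_{i\le j}c_i\tilde\psi(t_i)+\sum_{i>j}c_i\{1-\tilde\psi(t_i)\}\le r(h).\qquad\square$$

We turn to general priors and to two-sided intervals.

**Definition 2.** Let $\theta$ range over an open interval $\Theta$. A positive continuous function $\pi$ is an *upper prior* if $t=\int^\theta\pi$ is unbounded above and the model has decreasing information in $t$. It is a *lower prior* if it gives an upper prior for the parameter $-\theta$.

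Truncating an upper prior to $\theta\ge\theta_0$ gives a flat prior on a half-line of values of $t$, so Theorem 1 applies. The score for $t$ is the score for $\theta$ divided by $\pi(\theta)$.

**Corollary 2.** *For a model with positive densities, let $\pi_+$ be an upper prior and $\pi_-$ a lower prior, with $\pi_+/\pi_-$ nondecreasing. Let $\theta_0\in\Theta$, and suppose that $\pi_-$ and $\pi_0=\pi_+1_{\{\theta\ge\theta_0\}}$ have proper posteriors $\Pi_-$ and $\Pi_0$. For $0<\beta<\alpha$, let $l(x)$ be the larger of $\theta_0$ and the $\beta$-quantile of $\Pi_-$. Then:*

(a) *there is a unique $u(x)$ such that $I(x)=[l(x),u(x)]$ has $\Pi_0$-credibility exactly $1-\alpha$;*

(b) *$P_\theta(I(X)\ni\theta)\ge1-\alpha-\beta$ for all $\theta\ge\theta_0$, and $P_{\theta_0}(I(X)\ni\theta_0)\ge1-\beta$.*

*Proof.* **(a)** Multiplying a density by a nondecreasing function makes the distribution stochastically larger. So $\Pi_0(\theta<l\,|\,x)\le\beta<\alpha$. The cdf of $\Pi_0$ is continuous and strictly increasing beyond $\theta_0$, which gives (a).

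**(b)** Since $\Pi_0(\theta>u\,|\,x)\le\alpha$, the endpoint $u$ is at least the $100(1-\alpha)\%$ upper credible bound. Hence $P_\theta(u<\theta)\le\alpha$ by Theorem 1, and this probability is $0$ at $\theta_0$.

Write $\theta'$ for the variable of the posterior. Theorem 1, applied to $-\theta$, gives for each $\theta_1>\theta$ in $\Theta$

$$P_\theta\big\{\Pi_-(\theta'\le\theta\mid\theta'\le\theta_1,X)<\beta\big\}\le\beta.$$

As $\theta_1\uparrow\sup\Theta$, these events increase to $\{\Pi_-(\theta'\le\theta\,|\,X)<\beta\}$. For $\theta\ge\theta_0$, this is the event $\{l>\theta\}$. Adding the two error probabilities proves (b). □

**Remark 1.** (a) The choice $\beta=\alpha/2$ gives the bound $1-\frac{3\alpha}{2}$, which exceeds $\frac{1-\alpha}{1+\alpha}$ for $\alpha<\frac13$. Fixing the credibility while letting the two posterior tails vary with $x$ is the spending function device of [10] and [4].

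(b) The Welch–Peers criterion asks that the *variance* of the score for $t$ decrease. Theorem 2 shows that the finite-sample requirement replaces the variance by the convex order. Part (b) of that theorem is related to Jewitt's [6] description of Lehmann's order through two-point problems.

(c) If $\pi_+$ is an upper prior and $\pi/\pi_+$ is positive and nondecreasing for $\theta\ge\theta_0$, the truncation of $\pi$ gives upper bounds at least as large as those of $\pi_+$. They too have coverage at least $1-\alpha$.

## 3. Examples

We list some situations covered by Section 2. By Lemma 2, independent observations of different types may be combined whenever they share an upper prior.

(a) (age of a Markov process) Let $X$ be the state, at an unknown time $t$, of a time-homogeneous Markov process with known initial distribution and transition kernels $K_h$. Assume that the laws $P_t$ form a model in our sense; for a stochastically continuous process on a countable space, this is automatic. Since $P_{t+h}=P_tK_h$, a test $\phi$ in a translated problem has the same risk as the test $K_h\phi$ in the original one. Hence $r(0)\le r(h)$, and *flat-prior upper credible bounds for $t$ are confidence bounds*. No ordering of the state space or unimodality of the likelihood is needed. In this case, (6) is a relative of Hopf's maximal ergodic lemma and of the domination principle of potential theory. Instances include the age of a multitype branching population or of an epidemic with known rates.

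(b) (convolution semigroups) Example (a) includes $X=U+L_t$, where $L_t$ is a Lévy process and $U$ is an independent background with any known distribution. This covers a Gamma shape parameter, a negative binomial size parameter, a chi-square noncentrality parameter, and a Poisson signal added to possibly dependent background counts.

(c) (integer parameters) For a Markov chain in discrete time, replace the integrals over $t$ by sums over $a\le t<s$ and $t\ge s$. Then (4) becomes $b_A(1)-b_A(0)=\alpha P_a(A)-P_s(A)$, and (6) follows from $B(1)\ge B(0)$. This applies to an unknown number of i.i.d. items from a known distribution, observed through any summary updated one item at a time by a fixed rule, such as a sum or a set of occupied cells.

(d) (binary responses) Let $X\sim\text{Bernoulli}(q(\theta))$, with $0<q<1$ smooth and increasing. The score for $t$ takes the values $q'/(\pi q)$ and $-q'/(\pi(1-q))$. A centered two-point distribution decreases in convex order exactly when neither point moves away from $0$. So (v) holds if and only if $q'/(\pi(1-q))$ is nonincreasing. For $q(\theta)=\theta$, we obtain $\pi_+=1/(1-\theta)$ and $\pi_-=1/\theta$, which yield the Clopper–Pearson limits. For a Rasch test, with $q_i(\theta)=1/(1+e^{b_i-\theta})$, the success probability of the hardest item is an upper prior. The failure probability of the easiest item is a lower prior.

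(e) (nonlinear regression) Let $X_i=m_i(\theta)+\epsilon_i$, with $m_i$ smooth and increasing, and independent errors having known positive log-concave densities. The score of $X_i$ for $t$ is $m_i'(\theta)/\pi(\theta)$ times a fixed centered variable. So (v) holds for $X_i$ if and only if $m_i'/\pi$ is nonincreasing. In particular, the flat prior on $(0,\infty)$ is an upper prior whenever all the responses $m_i$ are concave.

(f) (two failures) For $X\sim\text{Poisson}(\theta)$, the least value of the score for $t$ is $-1/\pi(\theta)$, so (v) forces $\pi$ to be nondecreasing. The Jeffreys prior thus fails (iv), although it meets the Welch–Peers criterion with equality. Next, let $X\sim N_2(m(t),I)$, where $m$ runs at unit speed along a circular arc and then along its tangent half-line. The score is always $N(0,1)$, so (v) holds. But for small $d$, the distance $\|m(t+d)-m(t)\|$ rises to $d$ from a smaller value, so (i) fails. Theorem 2(b) therefore does not extend to general models.

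## 4. Unbalanced variance components

Consider a mixed model with mean $F\mu$ and covariance $\sigma^2(I+\gamma K)$ for a normal response vector. Here $F$ is known and of full column rank, $K$ is known and nonnegative definite, and $\mu$, $\sigma>0$ and the variance ratio $\gamma\ge0$ are unknown. We use priors $\pi(\gamma)\,d\gamma\,d\mu\,d\sigma/\sigma$. Let the columns of $H$ be an orthonormal basis of the orthogonal complement of the range of $F$.

**Assumption 1.** The distinct eigenvalues of $H'KH$ are $0=d_0<d_1<\dots<d_m$, with $m\ge1$. We denote their multiplicities by $n_0,\dots,n_m$, with sum $n$.

This says that there are degrees of freedom both for error and for the random effect. The balanced one-way layout of [9, 19] has $m=1$.

The sums of squares $V_i$ associated with the eigenspaces are independent, with $V_i\sim\sigma^2(1+\gamma d_i)\chi^2_{n_i}$. Integrating out $(\mu,\sigma)$ leaves the likelihood

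$$\prod_{i=0}^m(1+\gamma d_i)^{-n_i/2}\,\Big(\sum_{i=0}^m\frac{V_i}{1+\gamma d_i}\Big)^{-n/2}.\tag{7}$$

Put $X_i=\log(V_i/V_{i-1})$ for $1\le i\le m$. Then $X$ has density $f(x-\delta(\gamma))$, where

$$\delta_i(\gamma)=\log\frac{1+\gamma d_i}{1+\gamma d_{i-1}},\qquad f(x)\propto e^{\sum_i n_iz_i/2}\Big(\sum_{i=0}^me^{z_i}\Big)^{-n/2},\tag{8}$$

with $z_0=0$ and $z_i=x_1+\dots+x_i$. As a function of $\gamma$, this density is proportional to (7). We may therefore work with $X$, whose model is defined on all of $\Theta=(-1/d_m,\infty)$. Below, vectors are ordered coordinatewise.

**Lemma 4.** *Let $f$ be a positive smooth density on $\Re^m$ such that all second partial derivatives of $\log f$ are nonpositive. If each coordinate of $\delta(t)$ is continuous, nondecreasing and concave, then $f(x-\delta(t))$ has decreasing information.*

*Proof.* By the assumption on $\log f$, the ratio $f(x-y)/f(x)$ is nondecreasing in $x$ when $y\ge0$, and nonincreasing when $y\le0$. Given a one-sided problem, put $y_i(h)=\delta(t_i+h)-\delta(t_j+h)$. Then

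$$y_i(0)\le y_i(h)\le0\quad(i\le j),\qquad 0\le y_i(h)\le y_i(0)\quad(i>j).$$

With $Z\sim f$, a translation of the sample space gives

$$r(h)=\min_A\Big\{\sum_{i\le j}c_iP(Z+y_i(h)\in A)+\sum_{i>j}c_iP(Z+y_i(h)\notin A)\Big\}.$$

The minimum is attained at the set where $\sum_{i>j}c_if(x-y_i(h))>\sum_{i\le j}c_if(x-y_i(h))$. Dividing by $f(x)$ shows that this set is increasing. For this set, replacing $y_i(h)$ by $y_i(0)$ increases none of the terms. Hence $r(0)\le r(h)$. □

**Theorem 3.** *Under Assumption 1, let*

$$\pi_+(\gamma)=\frac1{1+\gamma d_1},\qquad \pi_-(\gamma)=\frac1{(1+\gamma d_{m-1})(1+\gamma d_m)},\qquad \pi_0=\pi_+1_{[0,\infty)}.$$

(a) *On $\Theta$, $\pi_+$ is an upper prior and $\pi_-$ is a lower prior.*

(b) *The $100(1-\alpha)\%$ upper credible bound for $\pi_0$ has coverage at least $1-\alpha$ for all $\mu$, $\sigma$ and $\gamma\ge0$. Its coverage tends to $1-\alpha$ as $\gamma\to\infty$.*

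(c) *The interval of Corollary 2 with $\beta=\alpha/2$ has credibility $1-\alpha$ under $\pi_0$, and coverage at least $1-\frac{3\alpha}{2}$ for all $\mu$, $\sigma$ and $\gamma\ge0$.*

(d) *Fix $\alpha$ and an integer $c\ge2$. Let $\pi$ be positive, continuously differentiable and of at most polynomial growth on $[0,\infty)$. Its upper credible bound has coverage at least $1-\alpha$, for all $\gamma\ge0$ and in every one-way layout with all group sizes at least $c$, if and only if $(1+c\gamma)\pi(\gamma)$ is nondecreasing.*

*Proof.* **(a)** Let $R$ be a random index with $P(R=i)\propto e^{z_i}$. From (8),

$$\frac{\partial^2\log f}{\partial x_k\,\partial x_l}=-\frac n2\,\mathrm{Cov}\big(1_{\{R\ge k\}},1_{\{R\ge l\}}\big)\le0,$$

$$\delta_i'(\gamma)=\frac{d_i-d_{i-1}}{(1+\gamma d_{i-1})(1+\gamma d_i)}>0.$$

For $k\le l$, the ratio $(1+\gamma d_k)/(1+\gamma d_l)$ is nonincreasing on $\Theta$. Since $\pi_+\propto\delta_1'$ and $\pi_-\propto\delta_m'$, each $\delta_i'/\pi_+$ is nonincreasing and each $\delta_i'/\pi_-$ is nondecreasing. Also, $\pi_+$ has infinite mass near $\infty$, and $\pi_-$ has infinite mass near $-1/d_m$. Lemma 4 thus applies to $X$ in the scale $\int^\gamma\pi_+$, and to $-X$ in the scale $-\int^\gamma\pi_-$.

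**(b)** The inequality follows from (a) and Theorem 1. For the limit, regard $\delta$ as a function of $t=\log(1+\gamma d_1)\ge0$. Then $\delta_1(t)=t$, while the other coordinates are bounded and converge as $t\to\infty$. Writing $X=\delta(s)+Z$ with $Z\sim f$, we have

$$Q_0(s|X)=\frac{\int_0^\infty f(Z+\delta(s)-\delta(s+v))\,dv}{\int_{-s}^\infty f(Z+\delta(s)-\delta(s+v))\,dv}.$$

As $s\to\infty$, the integrand tends to $f(Z-ve_1)$, where $e_1=(1,0,\dots,0)$. Since $\log f$ has a bounded gradient, the integrand is dominated by a constant multiple of this limit. So $Q_0(s|X)$ converges to the conditional cdf of $Z_1$ given the other coordinates, evaluated at $Z_1$. This variable is uniform on $(0,1)$, and the limit follows.

**(c)** The likelihood (7) is $O(\gamma^{-(n-n_0)/2})$ as $\gamma\to\infty$, and $O((1+\gamma d_m)^{(n-n_m)/2})$ as $\gamma\downarrow-1/d_m$. Both posteriors are therefore proper. As $\pi_+/\pi_-$ is nondecreasing, Corollary 2 applies.

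**(d)** Let $g$ be the vector of group sizes and $N$ their sum. The positive eigenvalues of $H'KH$ are those of the singular matrix $\mathrm{diag}(g)-gg'/N$. By interlacing, $d_1\ge c$. If $(1+c\gamma)\pi$ is nondecreasing, then so is $\pi/\pi_+$, and Remark 1(c) gives sufficiency.

For necessity, put $t=\log(1+c\gamma)$. Its prior density is proportional to $w(t)=(1+c\gamma)\pi(\gamma)$, with $w=0$ for $t<0$, and $w(t)\le Ce^{C|t|}$ for some $C$. If $w$ is not nondecreasing, then $w'\le-\kappa<0$ on some interval $[s-\eta,s+\eta]\subset(0,\infty)$.

Take $k$ groups of size $c$, with $k$ large enough for the posterior to be proper. Then $X=t+Z$, where $Z=\log\chi^2_{k-1}-\log\chi^2_{k(c-1)}$ with independent terms. Let $q$ be the $\alpha$-quantile of $Z$, and let $\xi=q-Z$, so that $P(\xi\ge0)=\alpha$. At $x=s+q$, the posterior probability of $\{t\ge s\}$ is less than $\alpha$ if and only if

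$$E\big[(\alpha-1_{\{\xi\ge0\}})\,(w(s+\xi)-w(s))\big]>0.\tag{9}$$

On $\{|\xi|\le\eta\}$, the integrand is at least $\kappa\min(\alpha,1-\alpha)|\xi|$. Since $\sqrt k\,\xi$ has a nondegenerate normal limit, this event contributes at least a positive multiple of $k^{-1/2}$. The complement contributes an exponentially small amount, by the Cauchy–Schwarz inequality: $P(|\xi|>\eta)$ decays exponentially in $k$, while $Ee^{2C|\xi|}$ stays bounded. Hence (9) holds for large $k$.

The density of $Z$ is positive and log-concave, so the posterior probability of $\{t\ge s\}$ is nondecreasing in $x$. It is also continuous. The bound therefore misses $s$ whenever $X\le s+q+\epsilon$, for some $\epsilon>0$. This event has $P_s$-probability greater than $\alpha$. □

**Remark 2.** When $m=1$, both $\pi_+$ and $\pi_-$ reduce to the Haar prior of the balanced case. Exact confidence intervals for $\gamma$ in unbalanced layouts go back to Wald [17]. What Theorem 3 adds is a coverage guarantee for posterior statements based on the whole likelihood (7).

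Two questions remain open here. Theorem 1 controls the upper endpoint of every credible interval under an upper prior, including the HPD interval, but it does not control the HPD lower endpoint. Example 1 of [9] shows that an additional condition is needed even in location models, and a pivot-free version of the skewness condition in [9] would be of interest. Also, the nuisance parameters of this section were removed by invariance, and we have no counterpart of Theorem 1 for nuisance parameters which cannot be removed in that way.
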